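\documentclass[a4paper,amsfonts,amssymb,amsmath,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CV}{\mathcal{C}_V}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Soft-margin capacity of object manifolds with several slack variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural population represents each object by a manifold of responses, and a soft-margin classifier of such manifolds has to place its slack variables somewhere. Cohen and Sompolinsky found that with one slack variable per manifold the optimal weights vanish above a critical load, whereas with one per point they do not. Here we bound how far this capacity can be raised with $K$ slack variables per manifold. The manifolds have random labels, Gaussian centers and axes, and a fixed compact $D$-dimensional shape carrying a probability measure. The slack is a linear combination of a constant and $K-1$ freely chosen bounded functions on the manifold, and is penalized by its mean square. For uniformly sampled spheres and their ellipsoidal images we determine the best capacity up to a shift of $K$ by two. On spheres the gain from $K<D$ slack variables is at most a factor $(1-K/D)^{-2}$, while on ellipsoids with quickly decaying radii a second slack variable gains a factor of order at least $D$. For every shape, the supremum of the capacity with two slack variables is at least a value defined by optimal transport, and $K$ slack variables save at most $K-1$ neurons per manifold relative to this value. A corresponding comparison holds for the mean squared slack at every load. The transition can be removed exactly when $K\ge D+1$. The main limits follow from a coupling of two Brownian motions, and the replica method is not used.
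\end{abstract}

\maketitle

\section{Introduction}

\paragraph*{Slack variables for manifolds}
A soft-margin classifier may violate its margin constraints, and pays for each violation through a slack variable \cite{cortes}. When an object is a whole manifold of responses there are infinitely many constraints, which have to share a limited number of slack variables. The manifold-slack method gives each manifold a single variable, equal to its largest violation \cite{cutting,cohen}. The point-slack method gives every point its own variable, and is practical only for moderately sized point clouds.

\paragraph*{Previous works on manifold classification}
Gardner's calculation of perceptron capacity \cite{gardner} has been carried over to spheres and general manifolds \cite{chung16,chung18}, to correlated manifolds \cite{cohen20,wakhloo}, and recently to the readout of continuous variables \cite{slatton}. The work closest to the present one is the mean-field theory of Cohen and Sompolinsky \cite{cohen}. For $P$ manifolds and $N$ neurons it predicts that manifold-slack weights are exactly zero once the load $\alpha=P/N$ exceeds a soft capacity. For spheres of radius $R$ and large dimension $D$ this capacity is
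\begin{equation}
\alpha_C^{Soft}\approx\frac{1+R^2}{R^2D}.\label{eq:cs}
\end{equation}
The same work reports that line segments show the transition with one slack variable each, and do not show it with two. This raises the question of how capacity depends on the number of slack variables. We know of no earlier bounds between the two extremes of one variable per manifold and one per point.

\paragraph*{Previous works on robust optimization and transport}
Expanding an auxiliary variable in fixed functions of an uncertain parameter is known in robust optimization as using a decision rule \cite{bental}. The dual description involves all measures with prescribed moments, as in moment-based robust classification and optimization \cite{lanckriet,delage}. Our transport capacity is a variant of the barycentric transport cost \cite{grst,gj}, and the profile of our second slack variable plays the part of its convex dual potential. We obtain thermodynamic limits with standard tools, the conic kinematic formula \cite{almt} and the convex form of Gordon's comparison \cite{gordon,stojnic,toh}. Our coupling rests on denying a Brownian motion a few directions at each instant. We take this idea from the walk of Lovett and Meka \cite{lm} and from Klartag's use \cite{klartag} of Eldan's stochastic localization \cite{eldan}.

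\paragraph*{The role of the number of slack variables}
We work in the random model of \cite{cohen} and let the slack on each manifold range over a $K$-dimensional space of functions that contains the constants. The capacity of a given space is found by standard methods. The difficulty is to bound it over all spaces, since the functions may be discontinuous and adapted to the manifold in any way. We show that $k$ functions, however they are chosen, can be made uninformative about the Gaussian field of the mean-field theory at a cost of at most $k$ dimensions. For spheres and ellipsoids the resulting bound is matched by an explicit construction, up to two slack variables. For general manifolds it singles out the second slack variable. That variable can raise capacity by an unbounded factor, whereas passing from two variables to $K$ saves at most $K-1$ neurons per manifold.

\section{Results}

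\subsection{Methods for soft classification with several slack variables}

\paragraph*{Manifolds}
Let $\rho$ be a probability measure with compact support $\M\subset\RR^D$, mean zero and nonsingular covariance. We choose coordinates in which the covariance is $\diag(\sigma_1^2,\dots,\sigma_D^2)$, with $\sigma_1\ge\dots\ge\sigma_D>0$. We write $\rho(f)=\int f\,d\rho$ and $R=\max_{S\in\M}|S|$, where $|\cdot|$ is the Euclidean norm. The points of manifold $\mu=1,\dots,P$ and their fields under weights $\bw\in\RR^N$ are
\begin{equation}
\boldsymbol{x}^\mu(S)=\bu_0^\mu+\sum_{l=1}^D S_l\bu_l^\mu,\qquad
h^\mu(S)=y^\mu\bw\cdot\boldsymbol{x}^\mu(S),\qquad S\in\M .
\end{equation}
The components $u^\mu_{li}\sim\mathcal N(0,1/N)$ and the labels $y^\mu=\pm1$ are all independent. The limit $N,P\to\infty$ with $P/N\to\alpha\in(0,\infty)$ is taken with everything else fixed. Statements about large $D$ refer to the capacities obtained after this limit.

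\paragraph*{Profile-slack method}
A \emph{scheme} with $K$ slack variables is a list of bounded Borel functions $f_1=1,f_2,\dots,f_K$ on $\M$, orthonormal in $L^2(\rho)$. We call them \emph{profiles} and identify the scheme with their span $V$. For $c>0$ the classifier $\bw^*$ is obtained by minimizing
\begin{equation}
L=\frac{|\bw|^2}{N}+\frac cN\sum_{\mu=1}^P|s^\mu|^2
\quad\text{s.t.}\quad
h^\mu(S)\ge1-\sum_{j=1}^K s_j^\mu f_j(S)\quad\text{for all }\mu\text{ and }S\in\M
\label{eq:program}
\end{equation}
over $\bw\in\RR^N$ and $s^\mu\in\RR^K$. By orthonormality, $|s^\mu|^2$ is the mean square of the slack over the manifold, so the problem depends only on $V$. It is strictly convex and has a unique solution. Any finite-dimensional space of continuous functions on $\M$ that contains the constants defines a scheme.

The case $K=1$ is the manifold-slack method. For a uniform point cloud, the space of all functions gives the point-slack method, up to a rescaling of $c$. In every scheme, zero slack gives the max-margin constraints, and $|s^\mu|^2$ is an upper bound on the fraction $\rho(h^\mu\le0)$ of misclassified points. The center-slack method of \cite{cohen} constrains only the centers and is outside this family.

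\paragraph*{Phase transition}
The transition is controlled by an \emph{effective manifold},
\begin{equation}
\CV=\big\{m\in\RR^D:\ z\cdot m\le\rho(f)\text{ whenever }z\in\RR^D,\ f\in V\text{ and }f(S)\ge z\cdot S\text{ on }\M\big\}.
\end{equation}
This set contains the mean of every probability measure on $\M$ under which the profiles have the same averages as under $\rho$. For $K=1$ it is the convex hull of $\M$, and it shrinks as profiles are added. Let $t$ be a standard Gaussian vector in $\RR^D$, let $\av{\cdot}$ denote expectation, and put $x_+=\max(x,0)$. Define $\alpha_V\in(0,\infty]$ by
\begin{equation}
\alpha_V^{-1}=\sup_{m:\RR^D\to\CV}\frac{\av{t\cdot m(t)}_+^2}{1+\av{|m(t)|^2}},\label{eq:alphaV}
\end{equation}
where the supremum is over measurable maps.

\begin{proposition}\label{prop:transition}
Fix a scheme $V$ and $c>0$. With probability tending to one, $\bw^*\ne0$ if $\alpha<\alpha_V$, and $\bw^*=0$ if $\alpha>\alpha_V$.
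\end{proposition}

This is an application of the kinematic formula (see details in section \ref{app:transition}). For a sphere and $K=1$ it gives $\alpha_V^{-1}=\av{|t|\min(|t|,xR)}$ with $x=R\av{(|t|-xR)_+}$, which are the equations for $\alpha_C^{Soft}$ in \cite{cohen}. The subject of this paper is
\begin{equation}
\alpha_K=\sup\{\alpha_V:\ V\text{ has at most }K\text{ slack variables}\}.
\end{equation}
Its inverse is the number of neurons needed per manifold, and $\alpha_1$ is the manifold-slack capacity.

\paragraph*{Removing the transition}
The observation of \cite{cohen} on line segments is the case $D=1$ of the following elementary fact (section \ref{app:effective}).

\begin{proposition}\label{prop:remove}
For every manifold, $\alpha_K=\infty$ if and only if $K\ge D+1$. The scheme spanned by $1,S_1,\dots,S_D$ has no transition.
\end{proposition}

It remains to understand the range $2\le K\le D$.

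\subsection{Soft classification of spheres and ellipsoids}

By an \emph{ellipsoid} with radii $r_1\ge\dots\ge r_D>0$ we mean the law of $S=(r_1\theta_1,\dots,r_D\theta_D)$ for $\theta$ uniform on the unit sphere. Then $\sigma_l=r_l/\sqrt D$. A \emph{sphere} has all radii equal to $R$.

\paragraph*{Capacity}
For $0\le j\le D$ define
\begin{equation}
\Lambda_j=\max_{\lambda\ge0}\Big\{\sum_{l=j+1}^D\big[1-(1-\lambda\sigma_l)_+^2\big]-\lambda^2\Big\}.\label{eq:Lambda}
\end{equation}
This quantity depends only on the variances that remain after deleting the $j$ leading principal components.

\begin{theorem}\label{thm:ellipsoid}
(a) For every manifold and $2\le K\le D$, we have $\alpha_K^{-1}\le\Lambda_{K-2}$. This bound is satisfied by the scheme spanned by
\begin{equation}
1,\qquad S_1,\dots,S_{K-2},\qquad \sum_{l>K-2}\Big(\frac1{\lambda\sigma_l}-1\Big)_+S_l^2,\label{eq:scheme}
\end{equation}
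where $\lambda$ is the maximizer in $\Lambda_{K-2}$.

(b) For every ellipsoid and $1\le K\le D$, we have $\alpha_K^{-1}\ge\Lambda_K$.
\end{theorem}

The proof is in section \ref{app:ellipsoid}. On an ellipsoid, any scheme with $K$ profiles is therefore matched by $K+2$ polynomials of degree at most two. Also, among all manifolds with a given covariance, the ellipsoid has the lowest capacity up to two slack variables.

\paragraph*{Spheres}
For a sphere $\Lambda_j=R^2(D-j)^2/\big(D+R^2(D-j)\big)$. Hence, for $2\le K<D$,
\begin{equation}
\frac{D+R^2(D-K+2)}{R^2(D-K+2)^2}\ \le\ \alpha_K\ \le\ \frac{D+R^2(D-K)}{R^2(D-K)^2}.
\end{equation}
If $D\to\infty$ and $K/D\to\kappa\in[0,1)$, the ratio of the two sides tends to one uniformly in $R$, and
\begin{equation}
\alpha_K\sim\frac{1+(1-\kappa)R^2}{(1-\kappa)^2R^2D}.
\end{equation}
This is equation \ref{eq:cs} with both $D$ and $R^2$ multiplied by $1-\kappa$.

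For $K=2$ the quadratic profile in equation \ref{eq:scheme} is constant on the sphere, so the scheme reduces to manifold-slack and $\alpha_1^{-1}\le\Lambda_0$. Consequently, for all $R$ and $K<D$,
\begin{equation}
\alpha_K/\alpha_1\le\Lambda_0/\Lambda_K\le(1-K/D)^{-2}.\label{eq:spheregain}
\end{equation}
Thus the capacity found in \cite{cohen} for spheres is asymptotically optimal among all schemes with $o(D)$ slack variables.

\paragraph*{One slack variable per patch}
The most direct way to interpolate between manifold-slack and point-slack is to cut the manifold into patches and give each patch a variable. On spheres this is very inefficient (section \ref{app:patch}).

\begin{proposition}\label{prop:patch}
Partition a sphere into $K$ Borel sets of positive measure, and let $V$ be spanned by their indicator functions. If $2\log K<D-1$, then
\begin{equation}
\alpha_V/\alpha_1\le D\big/\big(\sqrt{D-1}-\sqrt{2\log K}\big)^2 .
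\end{equation}
\end{proposition}

A gain by any fixed factor larger than one therefore takes $e^{\Omega(D)}$ patches, although $D+1$ affine profiles remove the transition altogether.

\paragraph*{Ellipsoids with decaying radii}
Elongated manifolds behave differently. A single slack variable has to cover the tip of the longest axis. The quadratic profile can be large at the tips and still have a small mean square. For every ellipsoid with $D\ge2$ we obtain (section \ref{app:ellipsoid})
\begin{equation}
\frac{\alpha_2}{\alpha_1}\ \ge\ \frac{2D}{\pi(1+r_1^2)}\Big(\frac{r_1}{\sum_l r_l}\Big)^2.\label{eq:gain}
\end{equation}
The simulations of \cite{cohen} use point clouds drawn from ellipsoids with $r_l=r_1l^{-\gamma}$, mostly at $\gamma=1.5$. For the full ellipsoids, with $r_1$ and $\gamma>1$ fixed, the right side of equation \ref{eq:gain} grows linearly in $D$.

\subsection{Soft classification of general manifolds}

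\paragraph*{Transport capacity}
For a general manifold we need more information than the covariance. Consider all joint laws of a standard Gaussian $t\in\RR^D$ and a point $S\sim\rho$, and set
\begin{equation}
\alpha_T^{-1}=\max_{(t,S)}\frac{\av{t\cdot m(t)}_+^2}{1+\av{|m(t)|^2}},\qquad m(t)=\EE[S\mid t].\label{eq:alphaT}
\end{equation}
The maximum is positive and is attained by a unique map $m_T$ (section \ref{app:general}). In analogy with the anchor-point geometry of \cite{chung18}, define a transport radius and dimension by
\begin{equation}
R_T^2=\av{|m_T|^2},\qquad D_T=\av{t\cdot m_T}^2/R_T^2,\qquad\text{so that}\qquad \alpha_T=\frac{1+R_T^2}{R_T^2D_T}.
\end{equation}

\begin{theorem}\label{thm:general}
For every manifold, $\alpha_2\ge\alpha_T$. More precisely, for each $\alpha<\alpha_T$ there is a convex function $\varphi$ such that the scheme spanned by $1$ and $\varphi$ has capacity at least $\alpha$. Conversely, for every $K\ge1$,
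\begin{align}
\alpha_K^{-1}&\ \ge\ \alpha_T^{-1}-(K-1),\label{eq:additive}\\
\alpha_K^{-1}&\ \ge\ \alpha_T^{-1}\Big(1-\sqrt{(K-1)/D_T}\Big)_+^2 .\label{eq:relative}
\end{align}
\end{theorem}

The proof is in section \ref{app:general}. Equation \ref{eq:additive} determines $\alpha_2^{-1}$ to within one neuron per manifold, and implies
\begin{equation}
\alpha_2^{-1}-\alpha_K^{-1}\le K-1 .
\end{equation}
The coefficient of $K$ cannot be lowered. For spheres and $4\le K\le D$, Theorem \ref{thm:ellipsoid} bounds the left side from below by $\Lambda_2-\Lambda_{K-2}$, which tends to $K-4$ as $R\to\infty$.

\paragraph*{Large dimension regime}
Equation \ref{eq:relative} remains informative for small manifolds, which may need less than one neuron each. Along any sequence of manifolds with $D_T\to\infty$ it gives a plateau,
\begin{equation}
\alpha_K\sim\frac{1+R_T^2}{R_T^2D_T}\qquad\text{for }2\le K=o(D_T).\label{eq:plateau}
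\end{equation}
The condition can be checked without solving the transport problem, because every joint law of $t$ and $S$ satisfies
\begin{equation}
D_T\ge\av{t\cdot S}_+^2\big/\av{|S|^2}.\label{eq:DT}
\end{equation}
For example, for the uniform measure on the vertices of a cube of any size, taking $S_l$ proportional to $\operatorname{sign}t_l$ gives $D_T\ge2D/\pi$.

\paragraph*{Slack at every load}
The exchange between slack variables and neurons also holds away from the transition. For $\beta,q>0$, let $\mathcal E_V(\beta,q)$ be the limit in probability, as $N/P\to\beta$, of
\begin{equation}
\min\Big\{\frac1P\sum_\mu|s^\mu|^2:\ |\bw|^2\le qN,\text{ and the constraints in equation \ref{eq:program} hold}\Big\}.\label{eq:E}
\end{equation}
This is the smallest mean squared slack available at a given bound on the weight norm.

\begin{theorem}\label{thm:loss}
The limit exists for every manifold and scheme. For every scheme $V$ with $K$ slack variables and all $\beta,q>0$, there is a scheme $V'\subseteq V$ with at most two slack variables, depending on $\beta$ and $q$, such that
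\begin{equation}
\mathcal E_{V'}(\beta+K-1,\,q)\le\mathcal E_V(\beta,q).
\end{equation}
\end{theorem}

The proof (section \ref{app:loss}) gives each of the $K-1$ additional slack variables a single value, common to all manifolds, and shows that $K-1$ more neurons per manifold compensate for this restriction.

\section{Discussion}

We have bounded, from both sides, the load up to which a soft-margin classifier with $K$ slack variables per manifold has nonzero weights.

\paragraph*{One slack variable}
On high-dimensional spheres the manifold-slack method is hard to improve. Doubling its capacity takes a number of profiles proportional to $D$, or a number of patches exponential in $D$ (equation \ref{eq:spheregain}, Proposition \ref{prop:patch}). On elongated ellipsoids it falls short of a two-variable scheme by a factor that grows with $D$ (equation \ref{eq:gain}).

\paragraph*{Two or more slack variables}
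The capacity with one slack variable depends only on the convex hull of the manifold. A second variable lets the classifier use the measure, and replaces the worst point of the manifold by a point drawn from $\rho$ and coupled to the Gaussian field in the least favorable way. Further variables change capacity by a small relative amount as long as $K\ll D_T$ (equation \ref{eq:plateau}). On ellipsoids their best use, up to two variables, is to remove the leading principal components one at a time.

\paragraph*{Measure on manifolds}
Independence of the measure was listed in \cite{cohen} as an advantage of manifold-slack, and the gains found here give it up. The profiles in equation \ref{eq:scheme} require only the covariance. Our upper bounds on capacity allow the profiles to be designed with complete knowledge of $\rho$.

\paragraph*{Future work}
For general manifolds our bounds need not match once $K$ is comparable to $D_T$, and the exact trade-off there is open. We have treated capacity and mean squared slack. We make no claim about the error on noisy test points, which need not improve when capacity does. Correlated centers, and manifolds whose dimension grows with $N$, are also outside the present results.

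\appendix
\section{Detailed derivations}

Below, $L^2$ refers to functions of a standard Gaussian vector, with norm $\|m\|=\av{|m|^2}^{1/2}$. We write $\beta_V=\alpha_V^{-1}$ and $\beta_T=\alpha_T^{-1}$. Put $v^\mu_l=y^\mu\bw\cdot\bu_l^\mu$ for $l=0,\dots,D$, so that $h^\mu(S)=v^\mu\cdot(1,S)$. With $n=P(D+1)$ we have $(v^\mu)_\mu=G\bw/\sqrt N$, where $G$ is an $n\times N$ matrix of independent standard Gaussians.

\subsection{Phase transition for a given scheme}\label{app:transition}

We prove Proposition \ref{prop:transition}.

\paragraph*{A criterion for zero weights}
The function $\omega(z)=\inf\{\rho(f):f\in V,\ f(S)\ge z\cdot S\text{ on }\M\}$ is sublinear, and $0\le\omega(z)\le R|z|$. It is therefore the support function of $\CV$, and $\CV$ is a compact convex set that contains $0$ and lies in the ball of radius $R$. Let $A=\{1\}\times\CV$. Since $V$ contains the constants, for $v=(v_0,z)$ we have
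\begin{equation}
\Phi(v):=\min_{a\in A}a\cdot v=v_0-\omega(-z)=\sup\{\rho(f):f\in V,\ f(S)\le v\cdot(1,S)\text{ on }\M\}.
\end{equation}
We claim that $\bw^*\ne0$ if and only if some $\bw$ has $\sum_\mu\Phi(v^\mu)>0$.

At any feasible point, the function $1-\sum_js_j^\mu f_j$ lies below $h^\mu$ and has mean $1-s_1^\mu$. Hence $1-s_1^\mu\le\Phi(v^\mu)$, and $|s^\mu|^2\ge2s_1^\mu-1\ge1-2\Phi(v^\mu)$. It follows that
\begin{equation}
L\ge\frac{|\bw|^2}N+\frac{cP}N-\frac{2c}N\sum_\mu\Phi(v^\mu).
\end{equation}
The least loss at $\bw=0$ is thus $cP/N$, attained by the constant slack $1$. If the sum is never positive, every $\bw\ne0$ has a larger loss. If the sum is positive for some $\bw$, choose $f^\mu\in V$ with $f^\mu\le h^\mu$ and $\sum_\mu\rho(f^\mu)>0$. The weights $\epsilon\bw$ with slack functions $1-\epsilon f^\mu$ are feasible for $\epsilon>0$. Their loss is $cP/N-(2c\epsilon/N)\sum_\mu\rho(f^\mu)+O(\epsilon^2)$, which is below $cP/N$ for small $\epsilon$. This proves the claim.

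\paragraph*{The kinematic formula}
The statistical dimension $\delta(\mathcal K)$ of a closed convex cone $\mathcal K\subseteq\RR^n$ is the mean squared length of the projection of a standard Gaussian vector on $\mathcal K$. The statistical dimensions of a cone and its dual add up to $n$. Theorem I of \cite{almt} gives the following for $\eta\in(0,1)$. A uniformly random subspace of dimension $d$ contains a nonzero vector of $\mathcal K$ with probability at most $\eta$ if $d\le n-\delta(\mathcal K)-\sqrt{8n\log(4/\eta)}$, and with probability at least $1-\eta$ if $d\ge n-\delta(\mathcal K)+\sqrt{8n\log(4/\eta)}$.

For $0\le\epsilon\le1/2$ let $A_\epsilon$ be the closed $\epsilon$-neighborhood of $A$, and let
\begin{equation}
\mathcal K_\epsilon=\Big\{(v^\mu)_\mu:\ \sum_\mu\big[\Phi(v^\mu)-\epsilon|v^\mu|\big]\ge0\Big\}.
\end{equation}
This is the dual of the closed cone generated by the product $A_\epsilon^P$. The squared length of the projection of $t$ on a closed convex cone is the maximum of $2t\cdot x-|x|^2$ over the cone. So, for independent standard Gaussians $t^\mu\in\RR^{D+1}$,
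\begin{equation}
\frac{n-\delta(\mathcal K_\epsilon)}P=\EE\max_{\lambda\ge0}\frac1P\sum_\mu\phi_\lambda(t^\mu),\qquad
\phi_\lambda(t)=\max_{a\in A_\epsilon}\big(2\lambda\,t\cdot a-\lambda^2|a|^2\big).
\end{equation}
We have $\phi_0=0$ and $\phi_\lambda(t)\le2\lambda(R+2)|t|-\lambda^2/4$. The maximizing $\lambda$ therefore lies in a fixed compact interval with probability tending to one, and on this interval the law of large numbers is uniform. The maximum lies between $0$ and $P^{-1}\sum_\mu|t^\mu|^2$, so it is uniformly integrable. Therefore
\begin{equation}
\frac{n-\delta(\mathcal K_\epsilon)}P\to\max_{\lambda\ge0}\av{\phi_\lambda}=\sup_{a:\RR^{D+1}\to A_\epsilon}\frac{\av{t\cdot a}_+^2}{\|a\|^2}=:\beta(\epsilon).
\end{equation}
Projecting $a(t)$ on $A$ moves it by at most $\epsilon$, and $1/2\le|a|\le R+2$, so $\beta(\epsilon)\to\beta(0)$ as $\epsilon\to0$. For $\epsilon=0$ we have $a=(1,m)$. Averaging $m$ over the coordinate $t_0$ keeps its values in $\CV$, preserves the numerator, and does not increase the denominator. Thus $\beta(0)=\beta_V$.

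The range of $G$ is a uniformly random subspace of dimension $\min(N,n)$. If $1/\alpha<\beta_V$, then with probability tending to one it meets $\mathcal K_0$ only at zero, and $\bw^*=0$. If $1/\alpha>\beta_V$, choose $\epsilon>0$ with $\beta(\epsilon)<1/\alpha$. With probability tending to one the range contains a nonzero vector of $\mathcal K_\epsilon$; this is automatic when $N\ge n$. Such a vector has $\sum_\mu\Phi(v^\mu)>0$, so $\bw^*\ne0$. \qed

\subsection{The effective manifold and removal of the transition}\label{app:effective}

\begin{lemma}\label{lem:C}
(a) If $\varphi:\RR^D\to\RR$ is convex and its restriction to $\M$ belongs to $V$, then $\varphi(m)\le\rho(\varphi)$ for all $m\in\CV$.

(b) Let $S\in\M$, an integrable weight $\xi\ge0$ and a vector $t$ be jointly distributed. If $\EE[\xi f_j(S)\mid t]=\rho(f_j)$ for $j=1,\dots,K$, then $\EE[\xi S\mid t]\in\CV$ almost surely.

(c) If $\pm p\in\CV$, then $\beta_V\ge\frac2\pi|p|^2/(1+|p|^2)$.
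\end{lemma}

\begin{proof}
(a) Let $z$ be a subgradient of $\varphi$ at $m$. The function $f=\varphi-\varphi(m)+z\cdot m$ belongs to $V$ and satisfies $f(S)\ge z\cdot S$. Hence $z\cdot m\le\rho(\varphi)-\varphi(m)+z\cdot m$.

(b) If $f\in V$ and $f(S)\ge z\cdot S$ on $\M$, then $z\cdot\EE[\xi S\mid t]\le\EE[\xi f(S)\mid t]=\rho(f)$ almost surely. Apply this to a countable dense set of $z$, and for each $z$ to a sequence of $f$ with $\rho(f)\to\omega(z)$.

(c) Take $m(t)=\operatorname{sign}(t\cdot p)\,p$ in equation \ref{eq:alphaV}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:remove}]
If $V$ contains every coordinate, Lemma \ref{lem:C}(a) with $\varphi=\pm S_l$ gives $\CV=\{0\}$, so $\alpha_V=\infty$.

If $K\le D$, there is a unit vector $z$ such that $z\cdot S$ is orthogonal to $f_2,\dots,f_K$ in $L^2(\rho)$. It is also orthogonal to $f_1$, because $\rho$ is centered. The probability measures $(1\pm z\cdot S/R)\rho$ then agree with $\rho$ on $V$. Their means $\pm p$, where $p_l=\sigma_l^2z_l/R$, lie in $\CV$, and $|p|\ge\sigma_D^2/R$. Lemma \ref{lem:C}(c) gives $\alpha_V\le\frac\pi2(1+R^2/\sigma_D^4)$, uniformly in $V$.
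\end{proof}

\subsection{A coupling that hides $k$ functions}\label{app:coupling}

By Lemma \ref{lem:C}(b), to bound capacity from above we need a Gaussian vector that is strongly correlated with $S$ but leaves the conditional means of the profiles unchanged. The next lemma supplies it.

\begin{lemma}\label{lem:coupling}
Let $m:\RR^d\to\RR^d$ and $\eta_1,\dots,\eta_k:\RR^d\to\RR$ belong to $L^2$. There is a pair $(Z,t)$ of random vectors, each standard Gaussian in $\RR^d$, such that
\begin{equation}
\EE[\eta_j(Z)\mid t]=\av{\eta_j}\qquad(j=1,\dots,k),\label{eq:hide}
\end{equation}
and such that $m'(t)=\EE[m(Z)\mid t]$ has the following properties.

(a) For some $x\in[0,\|m\|]$,
\begin{equation}
\big|\av{t\cdot m'(t)}-\av{Z\cdot m(Z)}\big|\le\sqrt k\,x,\qquad\|m'\|^2\le\|m\|^2-x^2 .
\end{equation}

(b) If $m(z)=\diag(b_1,\dots,b_d)z$ and $1/\lambda\ge b_1\ge\dots\ge b_d\ge0$, then
\begin{equation}
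2\lambda\av{t\cdot m'(t)}-\lambda^2\|m'\|^2\ge\sum_{l>k}\big(2\lambda b_l-\lambda^2b_l^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be independent standard Brownian motions in $\RR^d$, and put $Z=B_1$. All time integrals run over $[0,1]$. By It\^o's representation theorem there are predictable, square integrable processes $\Gamma_\tau\in\RR^{d\times d}$ and $a_{j,\tau}\in\RR^d$ with
\begin{equation}
m(Z)=\av m+\int\Gamma_\tau\,dB_\tau,\qquad\eta_j(Z)=\av{\eta_j}+\int a_{j,\tau}\cdot dB_\tau .
\end{equation}
Let $Q_\tau$ be the orthogonal projection on the span of $a_{1,\tau},\dots,a_{k,\tau}$. It has rank at most $k$. It is a Borel function of these vectors, so it is predictable. Define $W$ by $W_0=0$ and
\begin{equation}
dW_\tau=(I-Q_\tau)\,dB_\tau+Q_\tau\,dB'_\tau .
\end{equation}
Since $(I-Q)^2+Q^2=I$, L\'evy's characterization shows that $W$ is a standard Brownian motion in the filtration of $(B,B')$. Put $t=W_1$.

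Any scalar $\psi\in L^2$ has a representation $\psi(t)=\av\psi+\int\zeta_\tau\cdot dW_\tau$. The integrand is predictable for the filtration of $W$, and hence for that of $(B,B')$. The It\^o isometry gives
\begin{equation}
\EE[\eta_j(Z)\psi(t)]-\av{\eta_j}\av\psi=\EE\int a_{j,\tau}\cdot(I-Q_\tau)\zeta_\tau\,d\tau=0,
\end{equation}
because $(I-Q_\tau)a_{j,\tau}=0$. This proves equation \ref{eq:hide}.

In the same way, for a vector function $\psi(t)=\av\psi+\int H_\tau\,dW_\tau$,
\begin{equation}
\av{m'\cdot\psi}=\EE[m(Z)\cdot\psi(t)]=\av m\cdot\av\psi+\EE\int\tr\big(\Gamma(I-Q)H^{\mathsf T}\big)\,d\tau .\label{eq:pairing}
\end{equation}
Taking $\psi(t)=t$, for which $H=I$, we get
\begin{equation}
\av{t\cdot m'}=\EE\int\tr\big(\Gamma(I-Q)\big)\,d\tau .\label{eq:first}
\end{equation}
Next take $\psi=m'$. Then $\|m'\|^2-|\av m|^2=\EE\int|H|_F^2\,d\tau$, where $|\cdot|_F$ is the Frobenius norm. The Cauchy--Schwarz inequality in equation \ref{eq:pairing} gives
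\begin{equation}
\|m'\|^2\le|\av m|^2+\EE\int|\Gamma(I-Q)|_F^2\,d\tau .\label{eq:second}
\end{equation}

For (a), put $x^2=\EE\int|\Gamma Q|_F^2\,d\tau$. We have $\av{Z\cdot m}=\EE\int\tr\Gamma\,d\tau$ and $\|m\|^2=|\av m|^2+\EE\int|\Gamma|_F^2\,d\tau$. Also $|\tr(\Gamma Q)|\le\sqrt k\,|\Gamma Q|_F$ and $|\Gamma|_F^2=|\Gamma Q|_F^2+|\Gamma(I-Q)|_F^2$. The two claims now follow from equations \ref{eq:first} and \ref{eq:second}.

For (b), $\Gamma=\diag(b)$ is constant and $\av m=0$. By the same two equations, the left side is at least $\EE\int\tr\big((2\lambda\Gamma-\lambda^2\Gamma^2)(I-Q)\big)\,d\tau$. The eigenvalues $2\lambda b_l-\lambda^2b_l^2$ are nonnegative and nonincreasing in $l$, and $I-Q$ is a projection of rank at least $d-k$. The trace is therefore at least the sum of the eigenvalues with $l>k$.
\end{proof}

In applications, $Z$ comes with further random variables, such as a point $S$ of the manifold. We draw these from their conditional law given $Z$, conditionally independently of $t$. Any integrable variable $Y$ of this kind then satisfies $\EE[Y\mid t]=\EE\big[\EE[Y\mid Z]\mid t\big]$.

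\subsection{Capacity for spheres and ellipsoids}\label{app:ellipsoid}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}(a)]
Put $j=K-2$, and let all sums run over $l>j$. The function maximized in equation \ref{eq:Lambda} is strictly concave and differentiable, with positive slope at zero. Its maximizer $\lambda>0$ satisfies
\begin{equation}
\lambda=\sum\sigma_l(1-\lambda\sigma_l)_+ .\label{eq:stationary}
\end{equation}
With $x_l=\min(\lambda\sigma_l,1)$ this reads $\lambda^2=\sum x_l(1-x_l)$. Hence $\Lambda_j=\sum(2x_l-x_l^2)-\lambda^2=\sum x_l$.

The quadratic profile is the convex function $\varphi(S)=\sum(x_l^{-1}-1)S_l^2$. By equation \ref{eq:stationary},
\begin{equation}
\rho(\varphi)=\lambda^{-1}\sum\sigma_l(1-\lambda\sigma_l)_+=1 .
\end{equation}
By Lemma \ref{lem:C}(a), every $m\in\CV$ has $m_1=\dots=m_j=0$ and $\varphi(m)\le1$. It follows that $\sum m_l^2/x_l\le1+|m|^2$. For any map $m$ into $\CV$, the Cauchy--Schwarz inequality gives
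\begin{equation}
\av{t\cdot m}^2\le\Big(\sum x_l\av{t_l^2}\Big)\Big(\sum\av{m_l^2}/x_l\Big)\le\Lambda_j\,(1+\|m\|^2).
\end{equation}
Thus $\beta_V\le\Lambda_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}(b)]
Since $\Lambda_j$ is nonincreasing in $j$, it suffices to consider a scheme $V$ with exactly $K$ profiles. Let $X$ be standard Gaussian in $\RR^D$, put $\chi=\EE|X|\le\sqrt D$, and define
\begin{equation}
S=\diag(r)\,X/|X|,\qquad\xi=|X|/\chi .
\end{equation}
Then $S\sim\rho$, and $\xi$ is independent of $S$ with mean one. So $\EE[\xi f_j(S)]=\rho(f_j)$.

Fix $\lambda>0$. Put $b_l=\min(\sigma_l,1/\lambda)$ and $p_l=\chi b_l/r_l$, so that $0<p_l\le1$. Realize $X$ as $X_l=p_lZ_l+(1-p_l^2)^{1/2}Z_l'$, with $Z$ and $Z'$ independent standard Gaussian vectors. Since $\xi S=\diag(r)X/\chi$,
\begin{equation}
m(Z):=\EE[\xi S\mid Z]=\diag(b)\,Z .
\end{equation}
Apply Lemma \ref{lem:coupling} to this $m$ and to the $K$ functions $\eta_j(Z)=\EE[\xi f_j(S)\mid Z]$, $j=1,\dots,K$. We obtain $t$ with $\EE[\xi f_j(S)\mid t]=\rho(f_j)$. By Lemma \ref{lem:C}(b), $m'(t)=\EE[\xi S\mid t]$ lies in $\CV$ almost surely. The inequality $u_+^2/v\ge2\lambda u-\lambda^2v$, valid for $v>0$, and Lemma \ref{lem:coupling}(b) give
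\begin{equation}
\beta_V\ge2\lambda\av{t\cdot m'}-\lambda^2(1+\|m'\|^2)\ge\sum_{l>K}\big[1-(1-\lambda\sigma_l)_+^2\big]-\lambda^2 .
\end{equation}
Taking the supremum over $\lambda$ gives $\beta_V\ge\Lambda_K$.
\end{proof}

\paragraph*{Special cases}
For a sphere, all $\sigma_l$ equal $\sigma=R/\sqrt D$. Equation \ref{eq:stationary} gives $\lambda\sigma=(D-j)\sigma^2/(1+(D-j)\sigma^2)$, and $\Lambda_j=(D-j)\lambda\sigma$ is the value stated in the main text.

For a general ellipsoid, the effective manifold at $K=1$ contains both tips of the longest axis. Lemma \ref{lem:C}(c) gives $\alpha_1^{-1}\ge\frac2\pi r_1^2/(1+r_1^2)$. On the other hand, $1-(1-u)_+^2\le2u$ for $u\ge0$, so
\begin{equation}
\alpha_2^{-1}\le\Lambda_0\le\Big(\sum_l\sigma_l\Big)^2=\frac1D\Big(\sum_lr_l\Big)^2 .
\end{equation}
Dividing the two bounds gives equation \ref{eq:gain}.

\subsection{Patches on a sphere}\label{app:patch}

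We prove Proposition \ref{prop:patch}. Talagrand's inequality \cite{talagrand} states that a law with relative entropy $h$ with respect to the standard Gaussian can be coupled to that Gaussian with mean squared distance at most $2h$.

Let $Z$ be standard Gaussian, let $S=RZ/|Z|$, and let $J$ be the index of the patch containing $S$. If patch $j$ has measure $p_j$, the law of $Z$ given $J=j$ has relative entropy $\log(1/p_j)$. Use Talagrand's coupling separately for each $j$. This produces a standard Gaussian $t$, independent of $J$, with
\begin{equation}
\EE|Z-t|^2\le2\sum_jp_j\log(1/p_j)\le2\log K .
\end{equation}
Every profile is a function of $J$, so Lemma \ref{lem:C}(b) with $\xi=1$ gives $m(t)=\EE[S\mid t]\in\CV$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|Z|\le1$, hence $\EE|Z|\ge\sqrt{D-1}$. Therefore
\begin{equation}
\av{t\cdot m}=R\,\EE|Z|-\EE[(Z-t)\cdot S]\ge R\big(\sqrt{D-1}-\sqrt{2\log K}\big).
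\end{equation}
Since $|m|\le R$, we get $\beta_V\ge R^2(\sqrt{D-1}-\sqrt{2\log K})^2/(1+R^2)$. Comparing with $\alpha_1^{-1}\le\Lambda_0=R^2D/(1+R^2)$ completes the proof. \qed

\subsection{Capacity for general manifolds}\label{app:general}

\paragraph*{The transport problem}
Let $\mathcal U\subset L^2$ be the set of maps $m:\RR^D\to\RR^D$ with $|m|\le R$ almost everywhere. It is convex and weakly compact. For a convex function $\varphi:\RR^D\to\RR$ put
\begin{equation}
\Delta_\varphi(m)=\av{\varphi(m)}-\rho(\varphi).
\end{equation}
On $\mathcal U$ this functional is convex and norm continuous, hence weakly lower semicontinuous. Let $\mathcal A$ be the set of $m\in\mathcal U$ with $\Delta_\varphi(m)\le0$ for all convex $\varphi$. It too is convex and weakly compact.

The set $\mathcal A$ consists exactly of the maps $\EE[S\mid t]$ in equation \ref{eq:alphaT}. One inclusion is Jensen's inequality. For the other we use Strassen's theorem \cite{strassen}: if compactly supported laws $\nu,\rho$ satisfy $\nu(\varphi)\le\rho(\varphi)$ for all convex $\varphi$, then there are $Y\sim\nu$ and $S\sim\rho$ with $\EE[S\mid Y]=Y$. Take $Y=m(t)$, and draw $S$ conditionally independently of $t$ given $Y$.

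The ratio in equation \ref{eq:alphaT} is weakly upper semicontinuous, so it attains its maximum $\beta_T$ on $\mathcal A$. The maximum is positive, as is seen by drawing $S$ given $t$ from $(1+\operatorname{sign}(t_1)S_1/R)\rho$. Every maximizer also maximizes the strictly concave functional $\av{t\cdot m}-\sqrt{\beta_T}\,(1+\|m\|^2)^{1/2}$ on $\mathcal A$, whose maximum is zero. So $m_T$ is unique.

Put $\hat R^2=\av{|S|^2}$. Jensen's inequality gives $R_T\le\hat R$, and also $\beta_T\ge\av{t\cdot S}_+^2/(1+\hat R^2)$ for every joint law. Hence $D_T=\beta_T(1+R_T^{-2})\ge\beta_T(1+\hat R^{-2})\ge\av{t\cdot S}_+^2/\hat R^2$, which is equation \ref{eq:DT}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Two slack variables.} Fix $0<\alpha<\alpha_T$ and let
\begin{equation}
\mathcal B=\big\{m\in\mathcal U:\ \av{t\cdot m}\ge\alpha^{-1/2}(1+\|m\|^2)^{1/2}\big\}.
\end{equation}
This set is convex, weakly compact and disjoint from $\mathcal A$. We claim that a single convex $\varphi$ has $\Delta_\varphi>0$ throughout $\mathcal B$. If $\mathcal B$ is empty there is nothing to prove. Otherwise the relatively weakly open sets $\{\Delta_\varphi>0\}$ cover $\mathcal B$, so finitely many of them do, say those of $\varphi_1,\dots,\varphi_J$. By lower semicontinuity, $\min_{\mathcal B}\max_i\Delta_{\varphi_i}>0$. The function $\sum_ip_i\Delta_{\varphi_i}(m)$ is affine in the probability vector $p$, and is convex and lower semicontinuous in $m$. Both range over compact convex sets, so the minimum and maximum can be exchanged \cite{sion}. For the optimal $p$, the function $\varphi=\sum_ip_i\varphi_i$ has the claimed property.

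Let $V$ be spanned by $1$ and $\varphi$. Any measurable map $m$ into $\CV$ belongs to $\mathcal U$, and has $\Delta_\varphi(m)\le0$ by Lemma \ref{lem:C}(a). It therefore lies outside $\mathcal B$. Equation \ref{eq:alphaV} gives $\beta_V\le1/\alpha$.

\emph{Any number of slack variables.} Both asserted lower bounds are nonincreasing in $K$, so let $V$ have exactly $K$ profiles, and put $k=K-1$. Take an optimal pair $(Z,S)$, so that $\EE[S\mid Z]=m_T(Z)$. Apply Lemma \ref{lem:coupling} to $m_T$ and to the $k$ functions $\EE[f_j(S)\mid Z]$, $j=2,\dots,K$. By Lemma \ref{lem:C}(b) with $\xi=1$, the map $m'(t)=\EE[S\mid t]$ takes values in $\CV$. Lemma \ref{lem:coupling}(a) and equation \ref{eq:alphaV} give, for some $x\in[0,R_T]$,
\begin{equation}
R_T\sqrt{D_T}\le\av{t\cdot m'}+\sqrt k\,x\le\sqrt{\beta_V}\sqrt{1+R_T^2-x^2}+\sqrt k\,x .
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at most $\sqrt{\beta_V+k}\,\sqrt{1+R_T^2}$. Thus $\beta_T\le\beta_V+k$, which is equation \ref{eq:additive}. The right side is also at most $\sqrt{\beta_V}\sqrt{1+R_T^2}+\sqrt k\,R_T$. Thus $\sqrt{\beta_V}\ge\sqrt{\beta_T}\,(1-\sqrt{k/D_T})$, which is equation \ref{eq:relative}.
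\end{proof}

\subsection{Mean squared slack at every load}\label{app:loss}

We prove Theorem \ref{thm:loss}. In this section $t$ and $Z$ are standard Gaussian in $\RR^{D+1}$. Let $e_0=(1,0,\dots,0)\in\RR^{D+1}$, and define the closed convex cone
\begin{equation}
\mathcal F=\Big\{(v,s)\in\RR^{D+1}\times\RR^K:\ v\cdot(1,S)+\sum_js_jf_j(S)\ge0\text{ on }\M\Big\}.
\end{equation}
The constraints in equation \ref{eq:program} read $(v^\mu-e_0,s^\mu)\in\mathcal F$. The function $p(v)=\min\{|s|:(v,s)\in\mathcal F\}$ is sublinear. Using only $s_1$ shows that $p(v)\le\ell|v|$ with $\ell=\sqrt{1+R^2}$, so $p$ is $\ell$-Lipschitz. The minimizing $s$ is unique, and hence depends continuously on $v$. For $r\ge0$ put
\begin{equation}
J_V(\beta,r)=\min\big\{\|p(v-e_0)\|:\ v\in L^2,\ \|v-rt\|\le r\sqrt\beta\big\}.\label{eq:J}
\end{equation}
The minimum is attained by weak compactness. Writing $v=r(t+d)$ with $\|d\|\le\sqrt\beta$ shows that $J_V$ is Lipschitz in $r$.

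\paragraph*{The thermodynamic limit}
We first show that
\begin{equation}
\mathcal E_V(\beta,q)=\min_{0\le r\le\sqrt q}J_V(\beta,r)^2.\label{eq:mf}
\end{equation}
We use Theorem II.1 of \cite{toh}, which implies the following. Let $u$ and $z$ range over compact convex sets, let $\psi(u,z)$ be continuous and convex-concave, and let $g\in\RR^n$ and $g'\in\RR^N$ be independent standard Gaussians. If $\min_u\max_z\{|u|\,g\cdot z+|z|\,g'\cdot u+\psi\}$ converges in probability to a constant, then $\min_u\max_z\{z\cdot Gu+\psi\}$ converges in probability to the same constant.

For $v=(v^\mu)_\mu\in\RR^n$ let $F(v)=(P^{-1}\sum_\mu p(v^\mu-e_0)^2)^{1/2}$. This is a sublinear function of $v-e$, where $e=(e_0,\dots,e_0)$, and it is $\ell/\sqrt P$-Lipschitz. So $F(v)=\max_{z\in\mathcal Z}z\cdot(v-e)$ for a compact convex set $\mathcal Z$. The square root of the quantity in equation \ref{eq:E} is $\min_{|u|\le\sqrt q}F(Gu)$, which has the required form with $\psi=-z\cdot e$.

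In the comparison problem, at fixed $|u|=r$, the direction $-g'$ is optimal for all $z$ simultaneously. Its value is therefore $\min_{0\le r\le\sqrt q}J_P(r)$, where by the minimax theorem
\begin{equation}
J_P(r)=\max_{z\in\mathcal Z}\big\{z\cdot(rg-e)-r|g'||z|\big\}=\min_{|d|\le|g'|}F\big(r(g+d)\big).
\end{equation}
The function $J_P$ has Lipschitz constant at most $\ell(|g|+|g'|)/\sqrt P$, which is bounded in probability. It thus suffices to prove $J_P(r)\to J_V(\beta,r)$ for each fixed $r>0$. Note that $|g'|^2/P\to\beta$, and write $g=(g^\mu)_\mu$.

For the upper bound, let $v=r(t+d(t))$ be optimal in equation \ref{eq:J}, and take $d^\mu=d(g^\mu)$. By the law of large numbers this vector is feasible after rescaling by a factor tending to one, and its value tends to $J_V(\beta,r)$.

For the lower bound, $d=0$ is strictly feasible in equation \ref{eq:J}. Lagrange duality gives a multiplier $\nu\ge0$ with
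\begin{equation}
J_V(\beta,r)^2=\av{\psi_\nu(t)}-\nu\beta,\qquad\psi_\nu(t)=\min_{d\in\RR^{D+1}}\big\{p(r(t+d)-e_0)^2+\nu|d|^2\big\}.
\end{equation}
The minimization can be done pointwise because a pointwise minimizer lies in $L^2$. For $\nu>0$ it is continuous with at most linear growth, and for $\nu=0$ we can take $d=e_0/r-t$. Now $J_P(r)^2\ge P^{-1}\sum_\mu\psi_\nu(g^\mu)-\nu|g'|^2/P$, and the right side tends to $J_V(\beta,r)^2$. This proves equation \ref{eq:mf}.

\paragraph*{Exchanging slack variables for neurons}
Let $r$ be optimal in equation \ref{eq:mf}, and put $J=J_V(\beta,r)$ and $k=K-1$. Choose $v^*,s^*\in L^2$ with
\begin{equation}
(v^*-e_0,s^*)\in\mathcal F\ \text{ a.s.},\qquad\|v^*-rt\|\le r\sqrt\beta,\qquad\|s^*\|=J .\label{eq:optimal}
\end{equation}
Let $\mathcal P$ be the set of pairs $(v,s)$ of square integrable functions of $Z$ such that $\|v-rZ\|\le r\sqrt{\beta+k}$, $\|s\|\le J$, and $s_2,\dots,s_K$ are constant functions. This set is nonempty, convex and weakly compact. We claim that some $(v,s)\in\mathcal P$ has $(v-e_0,s)\in\mathcal F$ almost surely.

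Suppose not. The $\mathcal F$-valued functions form a closed convex cone in $L^2$, which can then be strictly separated from $\mathcal P-(e_0,0)$. So there is $(m,\eta)\in L^2$ whose inner product is nonnegative with every element of this cone, and negative with every element of $\mathcal P-(e_0,0)$. Testing against functions that equal a fixed element of $\mathcal F$ on a measurable set and vanish elsewhere shows that $(m,\eta)$ almost surely lies in the dual cone $\mathcal F^*$. Maximizing over $\mathcal P$ gives
\begin{equation}
r\av{Z\cdot m}+r\sqrt{\beta+k}\,\|m\|-\av{m_0}+J\Big(\|\eta_1\|^2+\sum_{j\ge2}\av{\eta_j}^2\Big)^{1/2}<0 .\label{eq:separation}
\end{equation}

Apply Lemma \ref{lem:coupling} to $m$ and $\eta_2,\dots,\eta_K$, and put $(m',\eta')=\EE[(m,\eta)(Z)\mid t]$. This pair also takes values in the closed convex cone $\mathcal F^*$. It satisfies $\av{m_0'}=\av{m_0}$, and by equation \ref{eq:hide},
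\begin{equation}
\|\eta'\|^2\le\|\eta_1\|^2+\sum_{j\ge2}\av{\eta_j}^2 .
\end{equation}
By Lemma \ref{lem:coupling}(a) and the Cauchy--Schwarz inequality,
\begin{equation}
\av{t\cdot m'}+\sqrt\beta\,\|m'\|\le\av{Z\cdot m}+\sqrt k\,x+\sqrt\beta\sqrt{\|m\|^2-x^2}\le\av{Z\cdot m}+\sqrt{\beta+k}\,\|m\| .
\end{equation}
Combining these bounds with equations \ref{eq:optimal} and \ref{eq:separation}, we find
\begin{equation}
0\le\av{m'\cdot(v^*-e_0)+\eta'\cdot s^*}\le r\av{t\cdot m'}+r\sqrt\beta\,\|m'\|-\av{m'_0}+J\|\eta'\|<0 .
\end{equation}
This contradiction proves the claim.

Take $(v,s)$ as in the claim, put $f=\sum_{j\ge2}s_jf_j$, and let $V'$ be spanned by $1$ and $f$. The function $f$ does not depend on $Z$. For almost every $Z$, the slack function $s_1(Z)+f$ belongs to $V'$, is feasible for $v(Z)$, and has mean square $|s(Z)|^2$ under $\rho$. Hence $J_{V'}(\beta+k,r)\le\|s\|\le J$. Equation \ref{eq:mf}, applied to $V'$, gives $\mathcal E_{V'}(\beta+k,q)\le J^2=\mathcal E_V(\beta,q)$. \qed

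\end{document}
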